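# Limits of Statistical Validity in Multi-Pass Feasibility Determination for Subjective Probability Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasibility determination for simulated systems with Bernoulli outputs when thresholds are added over several passes. Kim, Andradóttir, Kim, and Zhou (2026) prove that their first pass attains confidence level $1-\alpha$ under an odds-ratio indifference zone $\theta>1$. They leave open whether their three heuristics for later passes do so. We show that none does in general. For the combined heuristic, which they favor, we construct a two-pass example whose probability of correct decision tends to $(1-\alpha)^{\sqrt2}$ as $\theta\to1$ and the number of systems grows. The example also violates the nominal level at every fixed $\theta$, for infinitely many numbers of systems. Conversely, all three heuristics become valid, for any number of passes and for data-dependent thresholds, when a safety factor of 2 is applied to the error allotted to each threshold. As $\theta\to1$, the critical factor is exactly $\sqrt2$: any larger factor suffices uniformly in all other parameters, and any smaller factor fails for the combined heuristic.

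## 1 Introduction

We consider how much confidence survives when a decision maker adds thresholds to a feasibility check that has already been run. For instance, a manager may ask which staffing plans keep the probability of missing a daily service target below 10%. If many plans qualify, she may then try 8% and 6%. She would like to reuse the earlier replications, store only a few summary statistics, and keep one guarantee for all the answers.

Feasibility determination belongs to ranking and selection. Andradóttir and Kim (2010) and Batur and Kim (2010) give indifference-zone (IZ) procedures for normal observations and fixed thresholds. More recently, Zhou et al. (2025) relax the IZ, and Zhao and Eckman (2026) study one-shot screening. Subjective constraints, which have several thresholds, are due to Zhou et al. (2022). Zhou et al. (2024) let thresholds arrive in passes by storing the tightest upper and lower bounds seen so far.

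Kim et al. (2026) carry these ideas to Bernoulli observations. Their procedure $\mathcal{BRF}$ compares each system with dummy Bernoulli variables whose mean is the threshold, and is valid when all thresholds are given at the start. For added thresholds they propose three heuristics, $\mathcal{MPB}_B$, $\mathcal{MPB}_N$, and $\mathcal{MPB}_{BN}$, and concentrate on the last. They observe no violation of the confidence level but prove no guarantee. We know of no earlier error bound or counterexample for these procedures.

Keeping the tightest past bound costs nothing when that bound is compared with a fixed number, as is familiar from confidence sequences (Darling and Robbins, 1967). A dummy average, however, keeps moving. An extreme value of the system at one time can therefore combine with an extreme value of the dummy at a later time. We quantify this effect.

Our contributions are the following.

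1. We prove that a safety factor of 2 makes all three heuristics valid, with no asymptotics and no restriction on how thresholds are chosen.
2. We prove that any factor above $\sqrt2$ suffices once the IZ parameters are close enough to one.
3. We show that none of the heuristics is valid in general as originally calibrated.
4. We construct a two-pass example in which $\mathcal{MPB}_{BN}$ attains the factor $\sqrt2$ in the limit of a small IZ and many systems. A nominal level of 95% then becomes 93.0%.

We do not determine the best factor at a fixed IZ parameter.

The constant $\sqrt2$ comes from queueing theory. In the diffusion limit, time inversion turns the error event into an overflow event for two Brownian queues in series, in a case solved by Harrison (1978, Section 9); see also Bousquet-Mélou et al. (2021). The factor 2 comes from a median argument in the spirit of Lévy's maximal inequality and the symmetrization of Vapnik and Chervonenkis (1971).

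Section 2 sets up the problem and Section 3 recalls the procedures. Section 4 proves the guarantees, Section 5 constructs the examples, and Section 6 concludes.

## 2 Problem, Notation, and Correct Decision

We describe the model in Section 2.1 and the required guarantee in Section 2.2.

### 2.1 Problem and Notation

There are $k$ systems and $s$ constraints. Replication $n$ of system $i$ records Bernoulli outputs $Y_{i\ell n}$ with means $p_{i\ell}\in(0,1)$ for all $\ell=1,\ldots,s$, together with an auxiliary variable $U_{in}$.

**Assumption 1.** For each $i$, the vectors $(Y_{i1n},\ldots,Y_{isn})$, $n\ge1$, are i.i.d. The variables $U_{in}$, $n\ge1$, are i.i.d. uniform on $(0,1)$ and independent of these vectors.

Systems are *independent* if their sequences of outputs and auxiliary variables are mutually independent. Otherwise, as under common random numbers, any dependence between systems is allowed.

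In pass $w$, the decision maker submits a finite set of thresholds $T_\ell^{(w)}\subset(0,1)$ for each constraint $\ell$. These sets and the number of passes may depend on everything observed earlier.

### 2.2 Correct Decision

Constraint $\ell$ has an odds-ratio IZ parameter $\theta_\ell>1$. Define
$$f^L(p,\theta)=\frac{p}{p+(1-p)\theta},\qquad f^U(p,\theta)=\frac{p\theta}{p\theta+1-p}.$$
A decision on system $i$, constraint $\ell$, and threshold $h$ is incorrect if it is "feasible" while $h\le f^L(p_{i\ell},\theta_\ell)$, or "infeasible" while $h\ge f^U(p_{i\ell},\theta_\ell)$. The probability of correct decision (PCD) is the probability that no pass makes an incorrect decision. A procedure is *valid* if it guarantees $\mathrm{PCD}\ge1-\alpha$, where $\alpha\in(0,1)$ is given.

## 3 Procedures

This section recalls the procedures of Kim et al. (2026) and isolates the two properties that our proofs use.

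### 3.1 First Pass

Let $\beta=1-(1-\alpha)^{1/k}$ for independent systems and $\beta=\alpha/k$ otherwise. Let $\beta_\ell=\beta/(2s)$, which is the allocation that Kim et al. recommend when thresholds may be added. For a *safety factor* $c>0$, let $H_\ell$ be the smallest positive integer with
$$\theta_\ell^{H_\ell}\ge c/\beta_\ell. \tag{1}$$
The *original calibration* requires $1/(1+\theta_\ell^{H_\ell})\le\beta_\ell$. It is the case $c=1-\beta_\ell$.

Fix a system and a constraint, drop their subscripts, and write
$$S_n=\sum_{j\le n}Y_j,\qquad J_n(h)=\sum_{j\le n}\mathbb I(U_j\le h).$$
The first pass declares the system feasible for $h$ if $S_n-J_n(h)$ reaches $-H$ before $H$, and infeasible in the opposite case. A pass samples a system until all its current thresholds are decided.

### 3.2 Later Passes

Each later pass continues the same sequences and uses the stored bounds
$$v^{\rm UB}(n)=\min_{1\le m\le n}\frac{S_m+H}{m},\qquad v^{\rm LB}(n)=\max_{1\le m\le n}\frac{S_m-H}{m}.$$
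Procedure $\mathcal{MPB}_N$ compares these bounds with $h$, and $\mathcal{MPB}_B$ compares them with $J_n(h)/n$. Procedure $\mathcal{MPB}_{BN}$ makes both comparisons at the start of the pass and after every new replication.

We say that $h$ has a *feasible signal* at time $n$ if $v^{\rm UB}(n)\le\max\{h,J_n(h)/n\}$. It has an *infeasible signal* if $v^{\rm LB}(n)\ge\min\{h,J_n(h)/n\}$. The following properties can be read from Algorithms 1–4 of Kim et al. They do not depend on how conflicting signals are resolved.

**(P1)** In every pass of all three procedures, a decision at time $n$ requires a signal of the same type at time $n$.

**(P2)** Let $s=1$, and let $h$ be added in a pass of $\mathcal{MPB}_{BN}$ that starts at time $r$. Suppose that $v^{\rm UB}(n)\le J_n(h)/n$ for some $n\ge r$, and that $h$ has no infeasible signal at any time up to $n$. Then the decision for $h$ is "feasible". The symmetric statement holds for "infeasible".

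With several constraints, the algorithms skip updates of the bounds while a constraint is inactive. This only loosens the bounds, so (P1) is unaffected.

**Remark 1.** In the prose description of $\mathcal{MPB}_B$ in Kim et al., the stored bounds are used after every replication. In their Algorithm 2, they are used only at the start of a pass, after which the first-pass rule resumes. Both versions satisfy (P1). The prose version also satisfies (P2), so all our results for $\mathcal{MPB}_{BN}$ apply to it.

## 4 Statistical Validity

Section 4.1 bounds the error for one system, and Section 4.2 extends the bound to $k$ systems.

### 4.1 Single System

Fix one constraint and set
$$h=f^L(p,\theta),\qquad J_n=J_n(h),\qquad \delta=\log\theta,\qquad \Delta=p-h.$$
Call a pair of integers $1\le m\le n$ a *crossing* if
$$\frac{S_m+H}{m}\le\frac{J_n}{n}.$$
Let $E$ be the event that a crossing exists, and define
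$$C(\theta)=\sup_{0<p<1,\ H\ge1}\theta^H\Pr(E).$$

The gap $G_n=S_n+H-J_n$ starts at $H$ and has steps in $\{-1,0,1\}$. For an integer $0\le K<H$, let $\sigma_K$ be the first time that $G_n=K$.

Let $Q$ be the law under which $Y_n$ has mean $h$ and, independently, $U_n$ has density $p/h$ on $(0,h]$ and $(1-p)/(1-h)$ on $(h,1)$. Thus $Q$ exchanges the means of the system and the dummy. The likelihood ratio of the original law to $Q$ after $n$ replications is $\theta^{S_n-J_n}$. For a stopping time $\tau$ and an event $D$ determined by time $\tau$, Wald's likelihood ratio identity gives
$$\Pr(D,\ \tau<\infty)=\theta^{-H}\,\mathbb E_Q\big[\theta^{G_\tau};\,D,\ \tau<\infty\big]. \tag{2}$$
Under $Q$ the gap has drift $-\Delta$, so $\sigma_K$ is finite $Q$-almost surely. Hence
$$\Pr(\sigma_K<\infty)=\theta^{K-H}. \tag{3}$$
Moreover, conditionally on $\sigma_K<\infty$, the path up to $\sigma_K$ has law $Q$. The later replications are independent of it and have the original law.

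We begin by showing that a crossing is accompanied, at least half the time, by a closing of the gap.

**Lemma 1.** *Let $\mathcal P$ be a set of pairs determined by the sequence $(Y_n)$. Then*
$$\Pr(\mathcal P\text{ contains a crossing})\le2\Pr(\mathcal P\text{ contains a crossing }(m,n)\text{ with }G_m\le0).$$

*Proof.* We use two known facts. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). If such a sum has mean at least an integer $a$, then it is at least $a$ with probability at least $1/2$ (Jogdeo and Samuels, 1968).

Condition on $(Y_n)$ and fix $N$. When $\mathcal P$ contains a crossing with $n\le N$, select the one with the largest $n$ and, subject to that, the smallest $m$. Whether a given pair $(m,n)$ is selected depends only on $J_n,\ldots,J_N$. Given these values, $J_m$ is hypergeometric with mean $mJ_n/n\ge S_m+H$. Thus $G_m\le0$ with conditional probability at least $1/2$. Sum over the pairs and let $N\to\infty$. $\square$

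Next we solve the limiting problem. For $x\ge0$, define
$$\Psi(x)=\operatorname{erfc}\big(\sqrt{2x}\big)+\sqrt2\,e^{-x}\operatorname{erf}\big(\sqrt x\big).$$
The derivative of $e^x\Psi(x)$ is $e^x\operatorname{erfc}(\sqrt{2x})$. Therefore
$$e^x\Psi(x)\text{ increases from }1\text{ to }\sqrt2\text{ on }[0,\infty). \tag{4}$$

**Lemma 2.** *Let $A$ and $B$ be independent standard Brownian motions, and put*
$$X=\sup_{0\le u\le t}\{A(u)+B(t)-t\},\qquad X'=\sup_{0<u\le t}\Big\{A(u)-u+\frac utB(t)\Big\}.$$
*Then $\Pr(X>x)=\Pr(X'>x)=\Psi(x)$ for all $x>0$.*

The variable $X$ is the stationary total content in the case solved by Harrison (1978), so we claim no novelty for its law. We verify it directly, using functions familiar from Sommerfeld's half-plane diffraction problem.

*Proof.* For $y,z\ge0$ and $\rho=\sqrt{y^2+z^2}$, let $\varphi=e^{-z}V$, where
$$V(y,z)=e^{-z}\operatorname{erf}\sqrt{\rho-z}+e^{z}\operatorname{erfc}\sqrt{\rho+z}+\sqrt2\,e^{-y}\operatorname{erf}\sqrt{\rho-y}.$$
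Each term has the form $e^{-\xi}F(g)$, where $\xi\in\{z,-z,y\}$, $g=\sqrt{\rho-\xi}$, and $F''(g)+2gF'(g)=0$. In the open quadrant,
$$\nabla^2g=0,\qquad |\nabla g|^2=\frac1{2\rho},\qquad \nabla\xi\cdot\nabla g=-\frac g{2\rho}.$$
It follows that $\nabla^2V=V$, and hence $\frac12\nabla^2\varphi+\varphi_z=0$.

Since $\sqrt{\rho-z}=y/\sqrt{\rho+z}$, the function $\varphi$ is smooth up to the boundary $y=0$, $z>0$. On that boundary, the three terms give
$$V_y-V_z+V=\frac{2e^{-z}}{\sqrt\pi}\Big(\frac1{\sqrt{2z}}+\frac1{\sqrt{2z}}-\frac{\sqrt2}{\sqrt z}\Big)=0,$$
that is, $\varphi_y=\varphi_z$. Also, $\varphi$ is bounded and continuous, $\varphi(y,0)=1$, and $\varphi\to0$ uniformly in $y$ as $z\to\infty$.

Let $A^*$ be the running maximum of $A$. Put $y_t=A^*(t)-A(t)$ and $z_t=x-A^*(t)-B(t)+t$. Because $A^*$ increases only when $y_t=0$, Itô's formula shows that $\varphi(y_t,z_t)$, stopped when $z_t=0$, is a bounded martingale. Since $z_t\to\infty$ almost surely,
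$$\Pr(X\ge x)=\Pr(z_t=0\text{ for some }t)=\varphi(0,x)=\Psi(x).$$
As $\Psi$ is continuous, $\Pr(X>x)=\Psi(x)$ as well.

Finally, $\tilde A(a)=aA(1/a)$ and $\tilde B(b)=bB(1/b)$ are independent standard Brownian motions. Dividing by $u$ and setting $a=1/u$, $b=1/t$, we see that $X'>x$ if and only if
$$\tilde B(b)+\tilde A(a)-xa>1\quad\text{for some }0<b\le a.$$
By Brownian scaling, the supremum of the left side has the law of $X/x$. $\square$

We now connect this limit to the Bernoulli problem. For $M>0$, call a pair $(m,n)$ *$M$-regular* if
$$\delta\Delta(n-m)\le M\qquad\text{and}\qquad\delta\Big\{S_n+H-\frac nm(S_m+H)\Big\}\le M.$$
Regularity depends only on $Y_1,\ldots,Y_n$, and an $M$-regular crossing satisfies $\delta G_n\le M$.

**Lemma 3.** *Consider any sequence of parameters $(p,\theta,H)$ with $\theta\to1$.*

*(a) If $\delta H\to x\in(0,\infty)$, then $\Pr(E)\to\Psi(x)$.*

*For the remaining parts, suppose that $\delta H\to\infty$ and $\delta K\to x\in[0,\infty)$, and condition on $\sigma_K<\infty$.*

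*(b) If $x>0$, the probability of a crossing with $m\ge\sigma_K$ tends to $\Psi(x)$.*

*(c) For fixed $M$, the following hold jointly with probability at least $1-400/M-o(1)$. Every crossing with $m\ge\sigma_K$ has $n$ in the window $[\sigma_K,\ \sigma_K+M/(\delta\Delta)]$. In this window, $S_n-nh$ and $J_n-np$ stay within $2M/\delta$ of their values at $\sigma_K$. If $K=0$, every such crossing is $M$-regular.*

*Proof.* Measure time on the grid $t=n\delta\Delta$, and put $A(t)=\delta(np-S_n)$ and $B(t)=\delta(J_n-nh)$. We have $\Delta=(\theta-1)h(1-p)$, and both $h/p$ and $(1-p)/(1-h)$ lie in $[1/\theta,1]$. Hence the variances per unit time, $\delta p(1-p)/\Delta$ and $\delta h(1-h)/\Delta$, tend to 1 uniformly in $p$. The steps are at most $\delta$ in size. By Donsker's theorem for triangular arrays, $(A,B)$ converges on compact intervals to a pair of independent standard Brownian motions.

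For $Z=A$ or $B$, the Hájek–Rényi inequality gives
$$\Pr\big(|Z(t)|>\varepsilon\max\{t,M\}\text{ for some grid time }t\big)\le\frac{1+o(1)}{\varepsilon^2}\int_0^\infty\frac{dt}{\max\{t,M\}^2}=\frac{2+o(1)}{\varepsilon^2M}. \tag{5}$$
The same bound holds under $Q$ for the walks $\delta(S_n-nh)$ and $\delta(J_n-np)$. Let $\Omega_M$ be the event that $|A(t)|$ and $|B(t)|$ never exceed $\max\{t,M\}/10$. Its probability is at least $1-400/M-o(1)$.

*Part (a).* A pair with scaled times $0<u\le t$ is a crossing exactly when
$$A(u)-u+uB(t)/t\ge\delta H.$$
On $\Omega_M$, the left side is negative for $u\ge M$. For $u\le M$, truncating $t$ at a grid time $M'>M$ changes it by at most $2M\sup_{t\ge M'}|B(t)|/t$. By (5), this is small in probability for large $M'$, uniformly along the sequence. On the remaining bounded range, the supremum is Lipschitz in $(A,B)$ for the uniform norm, and the mesh tends to zero. The full supremum therefore converges in distribution to $X'$, and Lemma 2 applies.

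*Parts (b) and (c).* Write $\sigma=\sigma_K$, $t_0=\sigma\delta\Delta$, and $\lambda=\delta(J_\sigma-\sigma p)/t_0$. Under $Q$, the process $\delta G_n$ equals $\delta H-t$ plus a centered walk of variance $(2+o(1))t$. Since $\delta(H-K)\to\infty$, Kolmogorov's inequality gives $t_0\to\infty$ in probability. Then (5) gives $\lambda\to0$ in probability.

Now build $A$, $B$, and $\Omega_M$ from the replications after $\sigma$. If $m\le n$ lie at scaled times $u\le t$ after $\sigma$, then
$$\delta(S_m+H-mp)=\lambda t_0+\delta K-A(u),\qquad \delta(J_n-np)=\lambda t_0+B(t)-t.$$
Thus $(m,n)$ is a crossing exactly when
$$\delta K\le A(u)+\lambda u+\frac{t_0+u}{t_0+t}\big\{B(t)-(1+\lambda)t\big\}. \tag{6}$$

Suppose that $\Omega_M$ holds, $t_0\ge M$, and $|\lambda|\le1/10$. For $t\ge M$, the expression in braces is at most $-0.8t$, and $t(t_0+u)/(t_0+t)\ge\max\{u,M/2\}$. The right side of (6) is then at most $(0.2-0.4)\max\{u,M\}<0$. This proves the first assertion of (c).

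The second assertion holds because the two changes are $(t-A(t))/\delta$ and $(B(t)-t)/\delta$. For the third, when $K=0$ and $u\le t\le M$,
$$\delta\Big\{S_n+H-\frac nm(S_m+H)\Big\}=-A(t)+\frac{t_0+t}{t_0+u}A(u)-\frac{\lambda t_0(t-u)}{t_0+u}\le0.4M.$$

Lastly, the supremum of the right side of (6) over $u\le t\le M$ converges in distribution to the supremum defining $X$, restricted to $t\le M$. Letting $M\to\infty$ and using (c) and Lemma 2 proves (b). $\square$

Part (a) alone does not bound $C(\theta)$, because $\delta H$ grows with the number of systems. The next lemma supplies the uniformity.

**Lemma 4.** *We have $C(\theta)\le2$ for every $\theta>1$, and $C(\theta)\to\sqrt2$ as $\theta\to1$.*

*Proof.* Lemma 1, applied to all pairs, and (3) give $\Pr(E)\le2\Pr(\sigma_0<\infty)=2\theta^{-H}$. Lemma 3(a) and (4) give $\liminf_{\theta\to1}C(\theta)\ge\sqrt2$.

For the upper limit, take any sequence $(p,\theta,H)$ with $\theta\to1$. By passing to a subsequence, assume that $\delta H$ converges in $[0,\infty]$. If the limit is zero, then $\theta^H\Pr(E)\le\theta^H\to1$. If it is positive and finite, Lemma 3(a) and (4) apply.

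Suppose that it is infinite. Fix $M>0$ and $x>2M$, and put $K=\lceil x/\delta\rceil$. Every crossing falls under one of three cases.

**Case 1: the crossing is not $M$-regular.** Apply Lemma 1 to the set of irregular pairs. Since $G_m\le0$ implies $m\ge\sigma_0$, equation (3) and Lemma 3(c), used at $\sigma_0$, bound the probability of such a crossing by $\theta^{-H}(800/M+o(1))$.

**Case 2: it is $M$-regular and $m<\sigma_K$.** Let $\tau$ be the smallest $n$ in such a crossing. This is a stopping time. When it is finite, $\delta G_\tau\le M$, so (2) gives
$$\Pr(\tau<\infty)\le\theta^{-H}e^M\,Q(\tau<\infty).$$
If $\tau<\infty$, then $\delta G_n$ falls from at least $x$ to at most $M$ within scaled time $M$ after $\sigma_K$. Under $Q$, the drift accounts for at most $M$ of this fall. Kolmogorov's inequality therefore gives $Q(\tau<\infty)\le(2M+o(1))/(x-2M)^2$.

**Case 3: $m\ge\sigma_K$.** By (3) and Lemma 3(b), such a crossing has probability $\theta^{-H}(e^x\Psi(x)+o(1))$.

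Adding the three bounds and using (4),
$$\limsup\theta^H\Pr(E)\le\frac{800}M+\frac{2Me^M}{(x-2M)^2}+\sqrt2.$$
Let $x\to\infty$ and then $M\to\infty$. $\square$

We can now bound the errors of all passes at once.

**Theorem 1.** *Under Assumption 1, there is an event $\mathcal E_i$, determined by the outputs and auxiliary variables of system $i$, such that*
$$\Pr(\mathcal E_i)\le2\sum_{\ell=1}^sC(\theta_\ell)\,\theta_\ell^{-H_\ell}.$$
*Outside $\mathcal E_i$, none of $\mathcal{MPB}_B$, $\mathcal{MPB}_N$, and $\mathcal{MPB}_{BN}$ makes an incorrect decision on system $i$, whatever thresholds are submitted in any number of passes.*

*Proof.* Fix a constraint. An incorrect "feasible" decision concerns some $h'\le h$. Since $J_n(h')\le J_n(h)$, property (P1) implies that either a crossing exists or $(S_m+H)/m\le h$ for some $m$. The centered walk $J_n-nh$ is almost surely nonnegative infinitely often, so the second alternative also yields a crossing. Up to one null set, all incorrect "feasible" decisions therefore lie in $E$.

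Replacing $(Y_n,U_n,p)$ by $(1-Y_n,1-U_n,1-p)$, and each threshold by its complement, exchanges the two types of signal and of error. Incorrect "infeasible" decisions thus lie in a second event of probability at most $C(\theta)\theta^{-H}$. Take the union of these $2s$ events and the null sets. $\square$

### 4.2 Multiple Systems

**Theorem 2.** *Under Assumption 1, suppose that $c\ge\max_\ell C(\theta_\ell)$ in (1). Then all three procedures guarantee $\mathrm{PCD}\ge1-\alpha$, for any number of passes and any rule for choosing thresholds. In particular, $c=2$ always suffices.*

*Proof.* Theorem 1 gives $\Pr(\mathcal E_i)\le2\sum_\ell\beta_\ell=\beta$. For independent systems the events $\mathcal E_i$ are independent, even when the thresholds depend on the data of all systems. Hence $\mathrm{PCD}\ge(1-\beta)^k=1-\alpha$. Otherwise, the union bound gives $\mathrm{PCD}\ge1-k\beta=1-\alpha$. $\square$

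**Remark 2.** If $\alpha\le0.05$, then $2/(1-\beta_\ell)<2.06<1.2^4<1.5^2$. It is therefore enough to add 2 to the original $H_\ell$ when $\theta_\ell=1.5$, and 4 when $\theta_\ell=1.2$. These are the two IZ values in the experiments of Kim et al.

## 5 Examples

Section 5.1 shows that the original calibration fails for every heuristic. Section 5.2 shows that $\mathcal{MPB}_{BN}$ attains the constant $\sqrt2$.

### 5.1 A Violation for All Three Procedures

Take $k=s=1$, and choose $\theta$ so that $1+\theta^H=2/\alpha$ for a positive integer $H$. For example, take $\alpha=0.05$, $H=9$, and $\theta=39^{1/9}\approx1.502$. Write $h^L=f^L(p,\theta)$ and $h^U=f^U(p,\theta)$. Let $T^{(1)}=\{h^L,h^U\}$ and $T^{(2)}=\{h'\}$, where $0<h'<h^L$.

By the gambler's ruin formula, each first-pass decision is incorrect with probability exactly $\alpha/2$. The two errors are disjoint, because a "feasible" decision for $h^L$ forces one for $h^U$. The first pass thus uses the whole error allowance.

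Now consider $H$ replications with $Y_n=1$ and $h^L<U_n\le h^U$, followed by a long finite run with $Y_n=0$ and $U_n\le h'$. The first pass ends correctly at time $2H$. For the rest of the run, $v^{\rm LB}(n)=0$ and $J_n(h')=n-H>0$, so $h'$ has no infeasible signal. Meanwhile $(S_n+H)/n=2H/n$ falls below both $h'$ and $J_n(h')/n$.

Every heuristic therefore returns the incorrect decision "feasible" for $h'$. These paths have positive probability, so $\mathrm{PCD}<1-\alpha$ for all three. The excess error exhibited here is tiny, unlike that in the next example.

### 5.2 A Two-Pass Example Attaining $\sqrt2$

Fix $\alpha,p\in(0,1)$. Take $k$ independent systems with one constraint, all with probability $p$. Run $\mathcal{MPB}_{BN}$ with the prespecified thresholds
$$T^{(1)}=\{p\},\qquad T^{(2)}=\{f^L(p,\theta),\,f^U(p,\theta)\}. \tag{7}$$
For $p=0.5$ and $\theta=1.5$, the decision maker tests $0.5$ and then adds $0.4$ and $0.6$.

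For one system, let $r$ be the length of the first pass, and keep $h=f^L(p,\theta)$. Let $F^L$ be the event that there is a crossing $(m,n)$ with $n\ge r$ such that $h$ has no infeasible signal up to time $n$. By (P2), the decision for $h$ is incorrect on $F^L$.

**Lemma 5.** *(a) If $\theta\to1$ and $\delta H\to\infty$, then $\liminf\theta^H\Pr(F^L)\ge\sqrt2$.*

*(b) If $\theta$ is fixed and $H\to\infty$, then $\liminf\theta^H\Pr(F^L)\ge1+(\theta-1)(ph)^j$ for every integer $j>1/(1-p)$.*

*Proof.* Take $K=\lceil x/\delta\rceil$ with $x>0$ fixed in (a), and $K=1$ in (b). In both cases $K=o(H)$ and $H\Delta\to\infty$. Condition on $\sigma=\sigma_K<\infty$, so that the path up to $\sigma$ has law $Q$.

Put $\varepsilon=(1-p)/10$ and $p'=Q(U_1\le p)=p+\Delta(1-p)/(1-h)$. By Kolmogorov's inequality, with $Q$-probability at least $1-3/(2\varepsilon^2H\Delta)$,
$$|S_n-nh|,\quad|J_n-np|,\quad|J_n(p)-np'|\ \le\ \varepsilon H \tag{8}$$
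for all $n\le2H/\Delta$. For large $H$, these bounds force $\sigma\le2H/\Delta$. Thus (8) holds up to time $\sigma$ with conditional probability tending to one.

On this event, $\sigma\Delta\ge(1-2\varepsilon)H-K$. Since $p'-h\ge(2-p)\Delta$,
$$J_\sigma(p)-S_\sigma\ge(2-p)\{(1-2\varepsilon)H-K\}-2\varepsilon H\ge H$$
eventually. The first pass has therefore ended by time $\sigma$.

Also, no infeasible signal for $h$ can occur while $|S_n-nh|$ and $|J_n-np|$ have stayed below $H/2$. Indeed, for $m\le n$ in that period,
$$\frac{S_m-H}m<h-\frac H{2m}\le h-\frac H{2n}<\min\Big\{h,\frac{J_n}n\Big\}.$$
It thus suffices to find a crossing with $n\ge\sigma$ before either of these two deviations has moved more than $H/4$ from its value at $\sigma$.

In (a), $2M/\delta=o(H)$ for fixed $M$. Lemma 3(b) and (c) provide such a crossing with conditional probability at least $\Psi(x)-400/M-o(1)$. By (3),
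$$\liminf\theta^H\Pr(F^L)\ge e^x\{\Psi(x)-400/M\}.$$
Let $M\to\infty$ and then $x\to\infty$, and use (4).

In (b), consider the next $N\ge j$ replications, with $N$ fixed. The deviations move by at most $N=o(H)$. A crossing occurs if the gap reaches zero during these replications.

A crossing also occurs if the first $j$ of them all have $Y_n=1$ and $U_n\le h$, provided that $j\{1-(J_\sigma+1)/\sigma\}\ge1$. In that case,
$$\frac{S_\sigma+H}\sigma=\frac{J_\sigma+1}\sigma\le\frac{J_\sigma+j}{\sigma+j}.$$
The proviso holds with probability tending to one, because $J_\sigma/\sigma\to p$ under $Q$. This run has probability $(ph)^j$ and leaves the gap at 1.

From 1, the gap ever reaches zero with probability $\theta^{-1}$. As $N\to\infty$, the probability of the union of the two events therefore tends to $\theta^{-1}+(ph)^j(1-\theta^{-1})$. Multiplying by $\Pr(\sigma_1<\infty)=\theta^{1-H}$ proves (b). $\square$

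**Theorem 3.** *Consider $\mathcal{MPB}_{BN}$ in example (7).*

*(a) Let $\theta\to1$ and $k\to\infty$ at any relative rates. With a fixed safety factor $c$,*
$$\mathrm{PCD}\longrightarrow(1-\alpha)^{\sqrt2/c}.$$
*With the original calibration, $\mathrm{PCD}\to(1-\alpha)^{\sqrt2}$.*

*(b) For every fixed $\theta>1$, the original calibration gives $\liminf_{k\to\infty}\mathrm{PCD}<1-\alpha$.*

*Proof.* Define $F^U$ for the threshold $f^U(p,\theta)$ by the symmetry in the proof of Theorem 1. Lemma 5 applies to it with $1-p$ in place of $p$.

The events $F^L$ and $F^U$ are disjoint. A feasible signal for the lower threshold is also one for the upper threshold, and an infeasible signal for the upper threshold is also one for the lower. If both events held, the signal with the earlier or equal time would contradict the definition of the other event.

Let $q$ be the error probability for one system. Then
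$$\Pr(F^L)+\Pr(F^U)\le q\le2C(\theta)\theta^{-H},\qquad \mathrm{PCD}=(1-q)^k.$$
Recall that $\beta_1=\beta/2$ and $k\beta\to-\log(1-\alpha)$.

In (a), the minimality of $H$ and $\theta\to1$ give $\theta^{-H}\sim\beta/(2c)$. In particular, $\delta H\to\infty$. Lemmas 4 and 5(a) yield $q\sim\sqrt2\,\beta/c$, which proves the first limit. The same argument covers the original calibration, where $c=1-\beta_1\to1$.

In (b), let $k_H$ be the largest $k$ for which $\beta_1\ge1/(1+\theta^H)$. The ratio of successive values of $\beta_1$ tends to one as $k$ grows, so $\beta_1\theta^H\to1$ along $k_H$. In particular, the original calibration selects $H$ when $k=k_H$ and $H$ is large. By Lemma 5(b), there is a $\kappa>1$ such that $q\ge\kappa\beta$ eventually along this sequence. Hence $\liminf_k\mathrm{PCD}\le(1-\alpha)^\kappa$. $\square$

The upper and lower bounds together identify the critical safety factor.

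**Corollary 1.** *If $c>\sqrt2$, there is a $\theta_0>1$, depending only on $c$, such that all three procedures are valid whenever every $\theta_\ell\le\theta_0$. If $c<\sqrt2$, then for each $\alpha$ and $p$, procedure $\mathcal{MPB}_{BN}$ has $\mathrm{PCD}<1-\alpha$ in example (7) whenever $\theta$ is close enough to one and $k$ is large enough.*

*Proof.* The first statement follows from Lemma 4 and Theorem 2. The second follows from Theorem 3(a). $\square$

## 6 Conclusion

The guarantee of $\mathcal{BRF}$ does not extend unchanged to any of the three multi-pass heuristics of Kim et al. (2026). The loss is bounded, however: a safety factor of 2 restores validity for any number of passes and any choice of thresholds. As the odds-ratio IZ shrinks, the factor that $\mathcal{MPB}_{BN}$ needs tends to exactly $\sqrt2$, and two passes with three prespecified thresholds already require it.

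For a fixed $\theta$, our results show only that the best factor for $\mathcal{MPB}_{BN}$ lies in $(1,2]$. We leave open whether $C(\theta)\le\sqrt2$ for every $\theta$, and how many systems are needed for the violation in example (7) to appear.
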